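# Bayesian Optimization with Expected Improvement: The Rank of the Incumbent Determines the Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected improvement (EI) measures progress against an incumbent value, often the best observation so far. We ask which observation ought to play this role when evaluations are noisy. We study Gaussian process EI (GP-EI) in the Bayesian setting, with squared exponential (SE) and Matérn kernels, when the incumbent after $t$ evaluations is the $\kappa_t$-th best observation. We first determine all deterministic rank sequences for which GP-EI is almost surely no-regret. Among fixed quantiles, only the median qualifies. We then show that just below the median the rank prescribes the regret. If $\kappa_t\approx t/2-a_t$ for a regular and large enough deficit $a_t$, then with high probability the cumulative regret is $\mathcal O(a_T)$, and this order is exact when the minimizer is interior. Every exponent in $(1/2,1)$ occurs. The smallest deficit we allow gives regret $\mathcal O(\sqrt T\log T)$ in every dimension, for SE kernels and Matérn kernels with $\nu>2$. The EI function and the posterior are left unchanged.

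## 1 Introduction

Bayesian optimization addresses the problem

$$\underset{x\in C}{\text{minimize}}\ f(x),\tag{1}$$

where $C\subset\mathbb R^d$ is a box and $f$ is available only through noisy evaluations. GP-EI (Jones et al., 1998) models $f$ by a Gaussian process (GP) and samples where the expected gain over an incumbent is largest. It is *no-regret* if its cumulative regret satisfies $R_T/T\to0$.

Work on the cumulative regret of noisy EI follows two lines. The first alters the acquisition rule or inflates the posterior variance (Wang and de Freitas, 2014; Tran-The et al., 2022; Hu et al., 2025). The second keeps the rule and varies the incumbent.

The closest work, Wang et al. (2025), belongs to the second line. For two posterior-mean incumbents it gives the bounds $\tilde{\mathcal O}(T^{3/4})$ for SE kernels and $\tilde{\mathcal O}(T^{(3\nu+2d)/(4\nu+2d)})$ for Matérn kernels. For the best observation incumbent (BOI) it gives a conditional bound and conjectures that no-regret can fail. Takeno et al. (2025) take the optimum of a posterior sample path as incumbent and obtain expected regret $\tilde{\mathcal O}(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain. Wang et al. (2026) bound the simple regret for incumbents that minimize a posterior quantile over $C$.

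All the successful incumbents above are computed from the posterior. This leaves open whether BOI is at fault for being an observation or for being the *best* one. Other order statistics are common in methods without a GP. The tree-structured Parzen estimator (Bergstra et al., 2011) and BORE (Tiao et al., 2021) both use a low empirical quantile as their threshold. The regret analysis of BORE by Oliveira et al. (2022) holds the threshold fixed, and its Appendix C discusses the obstacles posed by an empirical quantile. We know of no analysis of GP-EI with such a threshold. We therefore ask: *1) For which ranks is the corresponding observation a no-regret incumbent? 2) How does the regret depend on the rank?*

We give three results.

- First, GP-EI with the $\kappa_t$-th best observation is almost surely no-regret if and only if
$$\liminf_{t\to\infty}\frac{\kappa_t}{t}\le\frac12\qquad\text{and}\qquad\frac1T\sum_{t\le T}\Big(\frac12-\frac{\kappa_t}t\Big)_+\to0 .$$
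Thus the median works without tuning, and every other fixed quantile fails. The conjecture on BOI is the special case $\kappa_t=1$.
- Second, for ranks a deficit $a_t$ below the median, we prove matching upper and lower bounds of order $a_T$. The best resulting rate is $\mathcal O(\sqrt T\log T)$. Its order is smaller than that of each cumulative bound for EI quoted above, and its exponents do not depend on $d$ or $\nu$.
- Third, the upper bound extends to fixed objectives in a reproducing kernel Hilbert space (RKHS), a setting that Wang et al. (2025) leave open.

For comparison, Iwazaki (2025) proved that GP-UCB has regret $\mathcal O(\sqrt T\log T)$ for SE kernels and $\tilde{\mathcal O}(\sqrt T)$ for Matérn kernels with $2\nu+d\le\nu^2$. Takeno and Iwazaki (2026) relaxed this condition and treated Thompson sampling. For $d=1$, every algorithm has expected regret $\Omega(\sqrt T)$ (Scarlett, 2018).

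Section 2 fixes the setting. Section 3 analyzes single rounds, and Section 4 converts the rank into a regret bound. Section 5 states the main theorems and Section 6 concludes. Full proofs are in the appendices.

## 2 Background

### 2.1 Gaussian process

Let $k$ be a kernel with $k(x,x)=1$, and let $y_t=f(x_t)+\epsilon_t$ be the $t$-th observation, with noise variance $\sigma^2$. Write $\mathbf K_t=[k(x_i,x_j)]_{i,j\le t}$ and $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$. The posterior mean and variance are

$$\mu_t(x)=\mathbf k_t(x)^T(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf y_{1:t},\qquad\sigma_t^2(x)=1-\mathbf k_t(x)^T(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf k_t(x).$$

We set $s_t=\sigma_{t-1}(x_t)$ and $S_t=\sum_{i\le t}s_i$. The first $t$ observations generate the $\sigma$-algebra $\mathcal F_t$.

### 2.2 Expected improvement and ranked incumbents

Fix deterministic ranks $\kappa_t\in\{1,\dots,t\}$ and put $q_t=\kappa_t/t$. The *ranked observation incumbent* $\xi_t$ is the $\kappa_t$-th smallest of $y_1,\dots,y_t$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\tau(z)=z\Phi(z)+\phi(z)$. Then

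$$EI_t(x)=\mathbb E[(\xi_t-f(x))_+\mid\mathcal F_t]=\sigma_t(x)\,\tau(z_t(x)),\qquad z_t(x)=\frac{\xi_t-\mu_t(x)}{\sigma_t(x)}.$$

**Algorithm 1 (GP-EI with a ranked incumbent).**

1. Evaluate $T_0\ge1$ fixed initial points.
2. For $t=T_0,T_0+1,\dots$, choose $x_{t+1}\in\arg\max_{x\in C}EI_t(x)$ and observe $y_{t+1}$. Ties are broken by any measurable function of the data.

### 2.3 Regret measures and maximum information gain

Let $x^*$ minimize $f$, and put $f^*=f(x^*)$ and $D=\max_Cf-f^*$. The instantaneous regret, the cumulative regret and the *incumbent gap* are

$$r_t=f(x_t)-f^*,\qquad R_T=\sum_{t\le T}r_t,\qquad g_t=\xi_t-f^*.$$

Because of the noise, $g_t$ can have either sign. The maximum information gain is $\gamma_t=\max_{x_1,\dots,x_t\in C}\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_t)$.

### 2.4 Assumptions

**Assumption 1.** The domain is $C=[0,1]^d$. The kernel is SE, or Matérn with $\nu>1$, with a fixed length scale $l$.

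**Assumption 2.** The objective is a sample from $GP(0,k)$.

**Assumption 3.** The noises $\epsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of $f$.

These are in force throughout, except that Corollary 1 replaces Assumption 2. The minimizer is almost surely unique (Lemma 7).

## 3 Instantaneous regret bounds

### 3.1 Technical challenges

**Challenge 1.** The incumbent is an order statistic of data that earlier incumbents helped to select, and the posterior gives no confidence interval for it. We locate it by counting observations below levels near $f^*$.

**Challenge 2.** When $g_t<0$, EI may explore heavily, and we have no useful bound on $r_{t+1}$. Section 4 shows that none is needed, because the inequality $g_t\le0$ already certifies that the regret accumulated so far is small.

**Challenge 3.** Matching lower bounds require posterior variances up to constant factors, whereas information gain arguments lose logarithms. Lemma 3 avoids this loss.

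### 3.2 Events

For $u\in\mathbb R$, define

$$N_t(u)=\#\{i\le t:\ y_i\le f^*+\sigma u\},\qquad M_t(u)=\sum_{i\le t}\Phi(u-r_i/\sigma).$$

The definition of $\xi_t$ and the bound $\phi\le1/2$ give

$$g_t\le\sigma u\iff N_t(u)\ge\kappa_t,\qquad\qquad|M_t(u)-M_t(0)|\le t|u|/2.\tag{2}$$

We track the regret through

$$G_t=\frac t2-M_t(0)=\sum_{i\le t}\Big(\Phi(r_i/\sigma)-\frac12\Big).$$

For $v\ge0$ we have $\frac13\min\{v,1\}\le\Phi(v)-\frac12\le\min\{v,\frac12\}$. Hence

$$R_t\le3(\sigma+D)\,G_t,\qquad0\le G_t-G_{t-1}\le\min\{r_t/\sigma,\ 1/2\}.\tag{3}$$

For the rate results we use ranks of the form

$$\kappa_t=\max\{1,\lceil t/2-a_t\rceil\},\qquad a_t>0,\quad a_t/\sqrt t\ \text{ nondecreasing}.\tag{4}$$

We call $a_t$ the *deficit* and put $u_t=a_t/(3t)$. Since $\sqrt{1+1/t}\ge1+1/(3t)$,

$$u_t\le a_{t+1}-a_t.\tag{5}$$

**Definition 1.** Let $\delta\in(0,1)$, let $w_t=\sqrt{2t\log(40t^2/\delta)}$, and let $\beta_t$ be nondecreasing.

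- $E^f$ is the event that $|f(x)-\mu_t(x)|\le\beta_t^{1/2}\sigma_t(x)$ for all $x\in C$ and $t\ge1$.
- $E^N$ is the event that $|N_t(u)-M_t(u)|\le w_t$ for all $t\ge1$ and $u\in\{0,u_t,-u_t\}$.

**Lemma 1.**

(a) Almost surely, $N_t(u)-M_t(u)=o(t)$ for every rational $u$.

(b) $\mathbb P(E^N)\ge1-\delta/4$.

(c) There is $c=c(\delta,k,d,\sigma)$ such that $\mathbb P(E^f)\ge1-\delta/4$ for $\beta_t=c\log(et)$.

### 3.3 Incumbents above and below the optimum

An incumbent above $f^*$ costs at most its gap plus a confidence term. The proof uses the global lower bound on $\sigma_t$ in the manner of Wang and de Freitas (2014), Wang et al. (2025) and Takeno et al. (2025).

**Lemma 2.** Let $b_t=2\beta_t^{1/2}+\log^{1/2}(1+t/\sigma^2)$. On $E^f$, if $t\ge T_0$ and $g_t\ge0$, then
$$r_{t+1}\le g_t+b_ts_{t+1}.$$

An incumbent well below $f^*$ will be shown to force rounds of the following kind.

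**Definition 2.** Round $t$ is *$\chi$-exploratory on* $Q\subseteq C$ if $x_t\in Q$ and $s_t\ge\chi\sup_Q\sigma_{t-1}$.

Such rounds cannot cluster at a point. Let $Q_\rho=\{x\in C:\|x-x^*\|_\infty\le\rho\}$, so that $Q_1=C$. The next lemma is deterministic.

**Lemma 3.** Fix $x^*\in C$, $\chi>0$ and any sequence $(x_t)$ in $C$. Let $T\to\infty$ along a sequence of horizons, and let $\rho=\rho_T\in(0,1]$ satisfy $T\rho^2\to\infty$. Assume that either $\rho\equiv1$ or $\rho=\mathcal O(T^{-\zeta})$ for some $\zeta>0$. If at least $\chi T$ of the first $T$ rounds are $\chi$-exploratory on $Q_\rho$, then along these horizons
$$\liminf\frac1{T\rho^2}\sum_{t\le T}|x_t-x^*|^2>0.$$

## 4 Transforming the rank into a regret bound

The following statement holds path by path and drives both upper bounds.

**Proposition 1.** Let the ranks satisfy (4) with $a_1\ge T_0$. Suppose that $E^f$ and $E^N$ hold and that $D\le D_0$, and put $\eta=\phi(1+D_0/\sigma)/6<1/24$. Suppose also that, for every $t$,

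$$G_t\le3a_t\quad\Longrightarrow\quad1+w_t+b_tS_t/\sigma\le\eta a_t.\tag{6}$$

Then $G_t\le(1+\eta)a_t$ and $R_t\le4(\sigma+D)a_t$ for all $t$.

**Proof sketch of Proposition 1.** If $g_t\le0$, then at least $t/2-a_t$ observations are at most $f^*$. Even at $x^*$ this happens only half of the time, so $G_t\le a_t+w_t$. If $g_t>0$ and the bound has held so far, a second count gives $g_t\le\sigma u_t$. By Lemma 2 and (5), $G_t$ then grows no faster than $a_t$, up to the terms controlled by (6).

## 5 Cumulative regret bounds for GP-EI

### 5.1 The no-regret ranks

Consider the conditions

$$\text{(R1)}\quad\liminf_{t\to\infty}q_t\le\tfrac12,\qquad\qquad\text{(R2)}\quad\frac1T\sum_{t\le T}\big(\tfrac12-q_t\big)_+\to0.$$

**Theorem 1.** Algorithm 1 satisfies $R_T/T\to0$ almost surely if and only if (R1) and (R2) hold. More precisely:

(a) If both hold, then $R_T/T\to0$ almost surely.

(b) If (R1) fails, then $\liminf R_T/T>0$ with positive probability.

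(c) If (R2) fails, then $\limsup R_T/T>0$ almost surely. If moreover $\limsup q_t<1/2$, then $\liminf R_T/T>0$ almost surely.

In particular, if $q_t\to q$, the algorithm is almost surely no-regret exactly when $q=1/2$.

**Remark 1 (Asymmetry of the two conditions).** Quantiles bounded away from $1/2$ from below may be used only in a vanishing fraction of rounds. High quantiles are harmless provided they are interrupted infinitely often. For example, one may use the *worst* observation in all rounds except an arbitrarily sparse infinite set, on which one uses the best. This rule is no-regret, although each of its two ingredients fails alone.

### 5.2 Exact rates below the median

**Theorem 2.** Let the kernel be SE, or Matérn with $\nu>2$. For each $\delta\in(0,1)$ there is $A_0=A_0(\delta,k,d,\sigma,T_0)$ with the following property. If the ranks satisfy (4) and $a_t\ge A_0\sqrt t\log(et)$ for all $t$, then with probability at least $1-\delta$ both statements below hold.

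(a) $R_T\le4(\sigma+D)\,a_T$ for all $T$.

(b) If $x^*$ is interior to $C$, and $a_t/t^\vartheta$ is eventually nonincreasing for some $\vartheta<1$, then $\liminf_{T\to\infty}R_T/a_T>0$.

The table collects the consequences of the two theorems. The constant $A$ is sufficiently large, and the lower bounds in the two $\Theta$ rows are for interior minimizers.

| Rank $\kappa_t$ | Cumulative regret | Probability |
|---|---|---|
| $\kappa_t/t\to q<1/2$, including BOI | linear | $1$ |
| $t/2-At^\vartheta$, with $1/2<\vartheta<1$ | $\Theta(T^\vartheta)$ | at least $1-\delta$ |
| $t/2-A\sqrt t\log(et)$ | $\Theta(\sqrt T\log T)$ | at least $1-\delta$ |
| $\lceil t/2\rceil$ | $o(T)$ | $1$ |
| $\kappa_t/t\to q>1/2$ | linear | positive |

**Remark 2 (Choice of the deficit).** Like the confidence parameter of GP-UCB, $A_0$ depends on $\delta$. It need not be known if the horizon $T$ is known. Take $a_t=A_T\sqrt t\log(et)$ with any $A_T\to\infty$. Then $R_T\le4(\sigma+D)A_T\sqrt T\log(eT)$ with probability tending to one.

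### 5.3 Implications of our results

Proposition 1 does not use the prior, so it also applies in the frequentist setting. There it gives the rate proved for GP-UCB by Chowdhury and Gopalan (2017).

**Corollary 1.** Replace Assumption 2 by the assumption that $f$ is fixed, with RKHS norm at most $B$. There is $A_0=A_0(\delta,B,\sigma,T_0)$ such that, for $A\ge A_0$ and ranks (4) with $a_t=A\gamma_t\sqrt t$, with probability at least $1-\delta$,
$$R_T\le4(\sigma+2B)A\,\gamma_T\sqrt T\quad\text{for all }T.$$

The weakness of BOI therefore lies in its rank. A single raw observation, found by sorting the data, is enough to give EI the regret rates of GP-UCB. The low fixed quantiles that are customary in other methods give GP-EI linear regret.

**Remark 3 (Limitations).** Our results concern the dependence on $T$. The constant $A_0$ from the proof is very large when $D/\sigma$ is large, and it is not intended as a practical setting. We prove no rate at the exact median, and we report no experiments.

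## 6 Conclusions

We have determined which deterministic ranks make GP-EI no-regret. Just below the median, the order of the regret equals the distance of the rank from the median, down to $\sqrt T\log T$. The rate for smaller deficits, including the median itself, remains open.

## Appendix A. Background information

Let $\mathcal H$ be the RKHS of $k$ on $\mathbb R^d$, with norm $\|\cdot\|$, and let $k_x=k(\cdot,x)$. The letter $c$ denotes positive constants that may change between occurrences. Call $\nu'>0$ *admissible* if the kernel is SE, or if it is Matérn and $\nu'\le\nu$. We use the following standard facts.

**(F1)** Almost surely $f\in C^1(C)$, and $\mathbb E\|f\|_{C^1}<\infty$. For SE kernels and for $\nu>2$, almost surely $f\in C^2(C)$. There is $L$ with $\|k_x-k_{x'}\|\le L|x-x'|$ (Adler and Taylor, 2007; Da Costa et al., 2023).

**(F2)** We have $k(x,x')=\int e^{i\omega\cdot(x-x')}\Lambda(d\omega)$ for a probability measure $\Lambda$. Its density is Gaussian for SE kernels and of order $(1+|\omega|)^{-2\nu-d}$ for Matérn kernels. Hence $\Lambda(|\omega|>v)\le cv^{-2\nu'}$ for all $v>0$ and each admissible $\nu'$.

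**(F3)** For Matérn kernels, $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm (Kanagawa et al., 2018). For SE kernels and any center $x_0$, the functions
$$e_\alpha(x)=\frac{(x-x_0)^\alpha}{l^{|\alpha|}\sqrt{\alpha!}}\,e^{-|x-x_0|^2/(2l^2)},\qquad\alpha\in\mathbb N_0^d,$$
form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). In both cases $\mathcal H$ contains every polynomial multiple of $e^{-|x-x_0|^2/(2l^2)}$. Its restrictions to $C$ are therefore dense in $C^1(C)$.

**(F4)** For $h\in\mathcal H$, the laws of $f$ and $f+h$ are equivalent. The support of the law of $f$ in $C^1(C)$ is the closure of $\mathcal H|_C$ (Bogachev, 1998), which is all of $C^1(C)$ by (F3).

## Appendix B. Preliminary lemmas and proofs

### B.1 Properties of the posterior and of EI

**Lemma 4.** The following hold for any sequence $(x_t)$ in $C$.

(a) The function $\sigma_t$ is at most $1$, is $L$-Lipschitz, and does not increase when sample points are added.

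(b) For $h\in\mathcal H$ and $x\in C$,
$$h(x)^2\le\sigma_t^2(x)\Big(\|h\|^2+\sigma^{-2}\sum_{i\le t}h(x_i)^2\Big).\tag{7}$$
In particular, $\sigma_t^2(x)\ge(1+t/\sigma^2)^{-1}$.

(c) $s_t\to0$.

*Proof.* Minimizing a quadratic form shows that
$$\sigma_t^2(x)=\min_{v\in\mathbb R^t}\Big\{\Big\|k_x-\sum_iv_ik_{x_i}\Big\|^2+\sigma^2|v|^2\Big\}.$$
So $\sigma_t(x)$ is the distance from $(k_x,0)$ to a subspace of $\mathcal H\oplus\mathbb R^t$, and (a) follows.

For (b), apply Cauchy–Schwarz to $h(x)=\langle h,k_x-\sum v_ik_{x_i}\rangle+\sum v_ih(x_i)$. The special case is $h=k_x$.

For (c), cover $C$ by finitely many sets of diameter at most $\varepsilon$. If $n$ earlier points lie in the same set as $x_t$, equal weights on them give $s_t^2\le L^2\varepsilon^2+\sigma^2/n$. Hence $\limsup s_t\le L\varepsilon$. ∎

**Lemma 5.** Let $EI(a,b)=b\,\tau(a/b)$ for $b>0$.

(a) $\partial_aEI=\Phi(a/b)$, $\partial_bEI=\phi(a/b)$, and $a_+<EI(a,b)\le a_++b$.

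(b) $\tau(-u-v)\le e^{-v^2/2}\tau(-u)$ for $u,v\ge0$.

(c) If $t\ge T_0$ and $\sigma_t(x)\ge s_{t+1}$, then $z_t(x)\le z_t(x_{t+1})$.

*Proof.* The derivatives follow from $\tau'=\Phi$. Integrating in $b$ from $EI(a,0+)=a_+$ gives the bounds in (a). For (b), use $\tau(-u)=\int_0^\infty y\,\phi(u+y)\,dy$ and $\phi(u+v+y)\le e^{-v^2/2}\phi(u+y)$. For (c), the function $\tau$ is positive and strictly increasing, and
$$\sigma_t(x)\tau(z_t(x))\le s_{t+1}\tau(z_t(x_{t+1}))\le\sigma_t(x)\tau(z_t(x_{t+1})).\qquad∎$$

The next lemma is the $C^1$ form of a result of Bect et al. (2019).

**Lemma 6.** Almost surely, $\mu_t$ converges in $C^1(C)$ to a limit $\mu_\infty$, and $\sigma_t$ converges uniformly to a limit $\sigma_\infty$. For each $x$, the law of $f(x)$ given $\mathcal F_\infty$ is $\mathcal N(\mu_\infty(x),\sigma_\infty^2(x))$. Almost surely on the event $E^\infty=\{\sigma_\infty\equiv0\}$, we have $\mu_\infty=f$.

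*Proof.* By (F1), $\mu_t=\mathbb E[f\mid\mathcal F_t]$ is a closed martingale in the separable Banach space $C^1(C)$, so it converges almost surely. Lemma 4(a) gives the uniform convergence of $\sigma_t$. Letting $t\to\infty$ in
$$\mathbb E[e^{ivf(x)}\mid\mathcal F_t]=e^{iv\mu_t(x)-v^2\sigma_t^2(x)/2}$$
identifies the conditional law. On $E^\infty$, the continuous functions $f$ and $\mu_\infty$ then agree almost surely at all rational points. ∎

### B.2 Quadratic growth

This property is familiar from de Freitas et al. (2012), Scarlett (2018) and Iwazaki (2025). We give a perturbation proof that also covers boundary minimizers and $1<\nu\le2$.

**Lemma 7.** Almost surely there is $c_f>0$ with $f(x)-f^*\ge c_f|x-x^*|^2$ for all $x\in C$.

*Proof.* By (F3), choose $F=(F_1,\dots,F_d)\in\mathcal H^d$ so close to the identity in $C^1(C)$ that $|F(x)-F(x')|\ge|x-x'|/2$ on $C$. For a fixed path $f$, the function
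$$\Psi(z)=\min_{x\in C}\{f(x)+z\cdot F(x)\}$$
is concave and Lipschitz on $\mathbb R^d$. By Alexandrov's theorem (Evans and Gariepy, 1992), it has a second-order expansion at almost every $z$. For such $z$, the expansion and the Lipschitz property give $K>0$ with
$$\Psi(z+v)\ge\Psi(z)+v\cdot\nabla\Psi(z)-K|v|^2\quad\text{for all }v.$$

Let $x_z$ attain $\Psi(z)$. Since $\Psi(z+v)\le\Psi(z)+v\cdot F(x_z)$, we have $\nabla\Psi(z)=F(x_z)$. Since also $\Psi(z+v)\le f(x)+(z+v)\cdot F(x)$,
$$f(x)+z\cdot F(x)-\Psi(z)\ge\sup_v\{v\cdot(F(x_z)-F(x))-K|v|^2\}\ge\frac{|x-x_z|^2}{16K}.$$
By Fubini's theorem, there is a deterministic $z$ for which $f+z\cdot F$ almost surely has quadratic growth. By (F4), so does $f$. ∎

### B.3 Local bounds on the posterior variance

A set $Q$ is *$(m,\varepsilon)$-flat* if, for any $n$ points of $Q$, the eigenvalues of their Gram matrix other than the $m$ largest sum to at most $n\varepsilon$.

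**Lemma 8.**

(a) For admissible $\nu'$ there are $m_0$ and $c$ such that every cube of side $2\rho$ in $\mathbb R^d$ is $(m_0\ell^d,\ c(\rho/\ell)^{2\nu'})$-flat, for all $\rho>0$ and all integers $\ell\ge1$.

(b) For SE kernels, $C$ is $(n^d,\ (d/l^2)^n/n!)$-flat for every integer $n\ge1$.

*Proof.* Suppose that $k(x,x')=\langle\varphi_x,\varphi_{x'}\rangle$ in a real or complex Hilbert space. Suppose also that every $\varphi_x$ with $x\in Q$ is within squared distance $\varepsilon$ of one subspace of dimension at most $m$. Each Gram matrix of $n$ points is then a matrix of rank at most $m$ plus a positive semidefinite matrix of trace at most $n\varepsilon$. By Weyl's inequality, $Q$ is $(m,\varepsilon)$-flat.

For (a), take $\varphi_x(\omega)=e^{i\omega\cdot x}$ in $L^2(\Lambda)$ and divide the cube into $\ell^d$ equal subcubes. Fix an integer $p>\nu'$ and put $\Omega=\ell/\rho$. On a subcube with center $x_0$, approximate $\varphi_x$ by
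$$\mathbf 1\{|\omega|\le\Omega\}\,e^{i\omega\cdot x_0}\sum_{j<p}\frac{(i\omega\cdot(x-x_0))^j}{j!}.$$
As $x$ varies, these functions of $\omega$ span a space of dimension at most $m_0=p^d$. By Taylor's theorem and (F2), the squared error is at most
$$\Lambda(|\omega|>\Omega)+c\,\Omega^{-2p}\int_0^\Omega v^{2p-1}\Lambda(|\omega|>v)\,dv\le c\,\Omega^{-2\nu'}.$$
Take the sum of the $\ell^d$ spaces.

For (b), take $x_0=0$ in (F3) and project $k_x$ onto the span of the $e_\alpha$ with $|\alpha|<n$. With $v=|x|^2/l^2\le d/l^2$, the squared error is $e^{-v}\sum_{j\ge n}v^j/j!\le v^n/n!$. ∎

Part (a) of the next lemma adapts the splitting argument of Vakili et al. (2021). Part (b) is a halving argument of the kind used for greedy optimal design (Khachiyan, 1996).

**Lemma 9.** Let $Q\subseteq C$ be $(m,\varepsilon)$-flat, and let $V_t=\sup_Q\sigma_t^2$.

(a) Let $J$ be a set of $n$ rounds $t>t_0$ with $x_t\in Q$, and let $V_{t_0}\le v$. There is $c_\sigma$, depending only on $\sigma$, with
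$$\sum_{t\in J}s_t^2\le c_\sigma\Big(m\log\Big(1+\frac{nv}{m\sigma^2}\Big)+n\varepsilon\Big).$$

(b) If $n\geq1$ of the first $T$ rounds are $\chi$-exploratory on $Q$, then $V_T\le c\,(m/n+\varepsilon)$, where $c=c(\chi,\sigma)$.

*Proof.* (a) Let $\Sigma$ be the posterior covariance matrix at time $t_0$ of the points indexed by $J$. Deleting the rounds after $t_0$ that are outside $J$ can only increase each $s_t$. The Schur complement formula for determinants therefore gives
$$\sum_{t\in J}\log(1+s_t^2/\sigma^2)\le\log\det(\mathbf I+\sigma^{-2}\Sigma).$$
The matrix $\Sigma$ has trace at most $nv$ and is dominated by the prior Gram matrix. Apply Jensen's inequality to its $m$ largest eigenvalues, padded with zeros if $n<m$, and apply flatness to the others. The right side is then at most $m\log(1+nv/(m\sigma^2))+n\varepsilon/\sigma^2$. Finally, $s^2\log(1+\sigma^{-2})\le\log(1+s^2/\sigma^2)$ for $0\le s\le1$.

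(b) We may assume that $V_T\ge4c_\sigma\varepsilon/\chi^2$. For $v\in\{1,\frac12,\frac14,\dots\}$, let $n_v$ count the exploratory rounds $t\le T$ with $v/2<V_{t-1}\le v$. If $n_v>0$, then $v\ge V_T$. Apply (a) to these rounds, with $t_0$ just before the first of them:
$$\frac{\chi^2n_vv}2\le c_\sigma m\log\Big(1+\frac{n_vv}{m\sigma^2}\Big)+\frac{\chi^2n_vv}4.$$
Thus $y=n_vv/m$ satisfies $\chi^2y\le4c_\sigma\log(1+y/\sigma^2)$, which forces $y\le c$. Summing over dyadic $v\ge V_T$ gives $n\le2cm/V_T$. ∎

The idea that concentrated samples have a small variance sum is taken from Iwazaki (2025). We need the following version.

**Lemma 10.** Let the kernel be SE, or Matérn with $\nu>2$. There are $c$ and $\theta\in(0,1)$, depending only on $k,d,\sigma$, such that for every $P>0$,
$$\sum_{i\le t}|x_i-x^*|^2\le P\sqrt t\quad\Longrightarrow\quad S_t\sqrt{\log(et)}\le c\sqrt t\,\big(\log(et)+P^\theta\big).$$

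*Proof.* Choose an admissible $\nu'>2$ with $d(\nu'-2)<2\nu'$, and put $\lambda=d/(2\nu'+d)$. Then
$$\theta:=\nu'\lambda/2<(\nu'-1)\lambda<1.$$
Let $J$ be a set of $n\ge1$ rounds $i\le t$ with $|x_i-x^*|\le\rho$. Use Lemma 8(a) with $\ell=\lceil(n\rho^{2\nu'})^{1/(2\nu'+d)}\rceil$, then Lemma 9(a) with $t_0=0$ and $v=1$, then Cauchy–Schwarz. This gives
$$\sum_{i\in J}s_i\le c\sqrt{n\log(et)}\,\big(1+(n\rho^{2\nu'})^{\lambda/2}\big).$$

Put $\rho_0^2=P/\sqrt t$ and $\rho_j=2^j\rho_0$. Let $J_0$ contain the rounds with $|x_i-x^*|\le\rho_0$. For $j\ge1$, let $J_j$ contain those with $\rho_{j-1}<|x_i-x^*|\le\rho_j$. The hypothesis gives $|J_j|\le4^{1-j}t$. Hence
$$S_t\le c\sqrt{t\log(et)}\sum_{j\ge0}2^{-j}\Big(1+2^{j(\nu'-1)\lambda}\,P^\theta\,t^{-(\nu'-2)\lambda/4}\Big).$$
The series converges, and $t^{-(\nu'-2)\lambda/4}\log(et)$ is bounded. ∎

## Appendix C. Proofs for Sections 3 and 4

### C.1 Proof of Lemma 1

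For deterministic $u$, the sequence $N_t(u)-M_t(u)$ is a martingale for the filtration generated by $f,\epsilon_1,\dots,\epsilon_t$. Its increments are bounded by $1$. Azuma's inequality gives
$$\mathbb P(|N_t(u)-M_t(u)|>w)\le2e^{-w^2/(2t)}.$$
Part (a) follows by Borel–Cantelli. Part (b) follows from $\sum_t6\delta/(40t^2)<\delta/4$.

For (c), condition on $\mathcal F_t$. The field $Z=(f-\mu_t)/\sigma_t$ is continuous, centered and Gaussian, with unit variance. Conditioning does not increase the variance of an increment of $f$. By Lemma 4(b), the standard deviation of $Z(x)-Z(x')$ is therefore at most $2L(1+t/\sigma^2)^{1/2}|x-x'|$.

Dudley's entropy bound gives $\mathbb E[\sup Z\mid\mathcal F_t]\le c\sqrt{\log(et)}$. The Borell–TIS inequality (Adler and Taylor, 2007) then gives
$$\mathbb P\big(\sup|Z|>c\sqrt{\log(et)}+v\big)\le2e^{-v^2/2}.$$
Take $v^2=2\log(16t^2/\delta)$ and sum over $t$. ∎

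### C.2 Proof of Lemma 2

Since $g_t\ge0$, the event $E^f$ gives $z_t(x^*)\ge-\beta_t^{1/2}$. Put $v=\log^{1/2}(1+t/\sigma^2)$. By $s_{t+1}\le1$ and Lemmas 4(b) and 5(b),
$$\tau(z_t(x_{t+1}))\ge EI_t(x_{t+1})\ge EI_t(x^*)\ge e^{-v^2/2}\tau(-\beta_t^{1/2})\ge\tau(-\beta_t^{1/2}-v).$$
So $\mu_t(x_{t+1})\le\xi_t+(\beta_t^{1/2}+v)s_{t+1}$. Combine this with $f(x_{t+1})\le\mu_t(x_{t+1})+\beta_t^{1/2}s_{t+1}$. ∎

### C.3 Proof of Lemma 3

Suppose that, along a subsequence,
$$\sum_{t\le T}|x_t-x^*|^2=o(T\rho^2).\tag{8}$$
Write $\bar x=x-x^*$ and $V=\sup_{Q_\rho}\sigma_T^2$. By Lemma 9(b),
$$V\le c\,(m/T+\varepsilon)\quad\text{whenever }Q_\rho\text{ is }(m,\varepsilon)\text{-flat}.\tag{9}$$
In each coordinate, $C$ extends at least $1/2$ to one side of $x^*$. So $Q_\rho$ contains a cube $Q'$ of side $\rho/4$ on which the first coordinate satisfies $|\bar x^{(1)}|\ge\rho/4$.

After passing to a further subsequence, one of three cases holds. In each we construct a function that violates (7).

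**Case 1: $T\rho^{2\nu'}$ is bounded for some admissible $\nu'$.** This includes SE kernels with $\rho=\mathcal O(T^{-\zeta})$. Lemma 8(a) with $\ell=1$ and (9) give $V=\mathcal O(1/T)$. Take $h(x)=\bar x^{(1)}e^{-|\bar x|^2/(2l^2)}$. Then $h^2\ge c\rho^2$ on $Q'$, and $|h(x)|\le|\bar x|$. By (7), (8) and $T\rho^2\to\infty$,
$$c\rho^2\le V\big(\|h\|^2+o(T\rho^2)\big)=o(\rho^2),$$
a contradiction.

**Case 2: the kernel is Matérn and $T\rho^{2\nu}\to\infty$.** Let $\ell=\lceil(T\rho^{2\nu})^{1/(2\nu+d)}\rceil$ and $v=\ell^d/T$. Then $\ell\to\infty$ and $(\rho/\ell)^{2\nu}\sim v$. Lemma 8(a) and (9) give $V\le cv$.

Fix $K>1$, put $\ell'=\lfloor\ell/K\rfloor$, and divide $Q'$ into $\ell'^d$ equal subcubes. By (8), $Q'$ contains $o(T)$ samples. So the interior of some subcube contains $o(T/\ell^d)=o(1/v)$ samples.

Let $h$ be a fixed smooth bump, with $0\le h\le1$ and maximum $1$, rescaled to be supported in that interior. Sobolev scaling and (F3) give $\|h\|^2\le c(\ell'/\rho)^{2\nu}\le cK^{-2\nu}/v$. By (7),
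$$1\le cK^{-2\nu}+o(1),$$
with $c$ independent of $K$. This is false for large $K$.

**Case 3: the kernel is SE and $\rho\equiv1$.** Let $n=\lceil2\log T/\log\log T\rceil$, so that $n\log n\sim2\log T$. Then $(d/l^2)^n/n!=T^{-2+o(1)}$. Lemma 8(b) and (9) give $V=\mathcal O(n^d/T)$.

Put $n'=\lfloor n/(8d)\rfloor$. Let $W$ be the space, of dimension $n'^d$, of functions
$$h(x)=p(\bar x)\,e^{-|\bar x|^2/(2l^2)},\qquad p(\bar x)=\sum_{n'\le\alpha_1,\dots,\alpha_d<2n'}p_\alpha\bar x^\alpha.$$

We first bound any $h\in W$ with $\max_C|h|=1$. By Bernstein's growth inequality, a polynomial of degree at most $N$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt{10})^N$ at all complex points within distance $1$ of $[0,1]$. Apply this in each variable, and use Cauchy's estimate on the unit polydisc centered at $x^*$. We obtain $\sum|p_\alpha|\le K^{n'}$ for some $K=K(d,l)\ge1$. By (F3),
$$\|h\|^2=\sum_\alpha p_\alpha^2\,l^{2|\alpha|}\alpha!\le e^{\mathcal O(n')}(2n')^{2dn'}=T^{1/2+o(1)}.$$
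Every monomial of $p$ has degree at least $n'$, so $|h(x)|\le2^{-n'}$ whenever $\|\bar x\|_\infty\le1/(2K)$.

Let $J$ be the set of rounds $t\le T$ with $\|x_t-x^*\|_\infty>1/(2K)$. By (8), $|J|=o(T)$. We choose $h\in W$ with
$$\max_C|h|=1\qquad\text{and}\qquad\sum_{t\in J}h(x_t)^2\le|J|/n'^d,$$
using the dimension count of Kiefer and Wolfowitz (1960). If a nonzero element of $W$ vanishes at every $x_t$ with $t\in J$, normalize it. Otherwise, let $(h_j)$ be an orthonormal basis of $W$ for the inner product $\sum_{t\in J}h(x_t)h'(x_t)$. Some $i\in J$ has $\Gamma:=\sum_jh_j(x_i)^2\ge n'^d/|J|$. The function $\Gamma^{-1}\sum_jh_j(x_i)h_j$ equals $1$ at $x_i$, and its sum of squares over $J$ is $1/\Gamma$. Divide it by its maximum modulus on $C$, which is at least $1$.

For this $h$, inequality (7) gives
$$1\le\mathcal O(n^d/T)\big(T^{1/2+o(1)}+4^{-n'}T+o(T)/n'^d\big)=o(1),$$
a contradiction. ∎

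### C.4 Proof of Proposition 1

Call $t$ a *reset time* if $a_t\ge t/2$ or $g_t\le0$. Every $t\le T_0$ is a reset time. At a reset time,
$$G_t\le a_t+w_t.\tag{10}$$
In the first case this holds because $G_t\le t/2$. In the second, (2) and $E^N$ give
$$t/2-G_t=M_t(0)\ge N_t(0)-w_t\ge t/2-a_t-w_t.$$

We argue by induction. Suppose that $G_i\le(1+\eta)a_i$ for all $1\le i<t$. Since $G_t\le G_{t-1}+\frac12\le3a_t$, the conclusion of (6) holds at every time up to and including $t$. Let $t'$ be the last reset time not exceeding $t$. If $t'=t$, then (10) and (6) complete the step.

Otherwise, consider $i$ with $t'<i<t$. Then $g_i>0$, $u_i<1$ and $\kappa_i=\lceil i/2-a_i\rceil$. The density $\phi$ is at least $6\eta$ on $[-D_0/\sigma,1]$. Therefore
$$N_i(u_i)\ge M_i(0)+6\eta\,iu_i-w_i\ge\frac i2-(1+\eta)a_i+2\eta a_i-\eta a_i=\frac i2-a_i.$$
As $N_i(u_i)$ is an integer, it is at least $\kappa_i$, and so $g_i\le\sigma u_i$. By (3), Lemma 2 and (5),
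$$G_{i+1}-G_i\le u_i+b_is_{i+1}/\sigma\le a_{i+1}-a_i+b_ts_{i+1}/\sigma.$$
Sum over these $i$, and use (10) at $t'$ together with $G_{t'+1}\le G_{t'}+\frac12$:
$$G_t\le a_{t'}+w_{t'}+\tfrac12+(a_t-a_{t'+1})+b_tS_t/\sigma\le(1+\eta)a_t.$$
This completes the induction. The bound on $R_t$ follows from (3) and $3(1+\eta)<4$. ∎

## Appendix D. Cumulative regret bound proofs

### D.1 Proof of Theorem 1

We work on the almost sure events of Lemmas 1(a), 6 and 7. Put
$$\Delta_t=\|\mu_t-f\|_\infty+\|\sigma_t\|_\infty,$$
which tends to $0$ on $E^\infty$. By Lemma 5(a), $|EI_t(x)-(\xi_t-f(x))_+|\le\Delta_t$. Comparing $x_{t+1}$ with $x^*$ gives $(g_t-r_{t+1})_+\ge g_t-2\Delta_t$. Thus, for $t\ge T_0$,
$$g_t>2\Delta_t\quad\Longrightarrow\quad r_{t+1}\le2\Delta_t.\tag{11}$$

**Lemma 11.** Under (R1), $\mathbb P(E^\infty)=1$.

*Proof.* Given $\mathcal F_{i-1}$, the observation $y_i$ is normal with mean $\mu_{i-1}(x_i)$ and variance $\sigma^2+s_i^2$. By Azuma's inequality and Borel–Cantelli, almost surely for every rational $v$,
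$$\frac1t\sum_{i\le t}\Bigg[\mathbf 1\{y_i\le v\}-\Phi\Bigg(\frac{v-\mu_{i-1}(x_i)}{\sqrt{\sigma^2+s_i^2}}\Bigg)\Bigg]\to0.\tag{12}$$
Fix such an outcome, and suppose that $b=\sigma_\infty(x)>0$ for some $x$. Let $B=\sup_t\|\mu_t\|_\infty<\infty$ and $p_t=\xi_t-\mu_t(x_{t+1})$. By the choice of $x_{t+1}$ and Lemma 5(a),
$$EI(p_t,s_{t+1})\ge EI_t(x)\ge EI(p_t-2B,\,b).\tag{13}$$

We claim that $\liminf p_t>0$. If not, then $p_t\to p\in[-\infty,0]$ along a subsequence. Recall that $s_{t+1}\to0$.

- If $p$ is finite, the left side of (13) tends to $0$, while the right side has a positive limit.
- If $p=-\infty$, then eventually $s_{t+1}<b/2$ and $p_t<-2B$. Hence $p_t/s_{t+1}<(p_t-2B)/b$, and the left side of (13) is smaller than the right.

Both cases are impossible, which proves the claim.

For large $t$, Lemma 5(a) now gives $p_t+s_{t+1}\ge EI_t(x_{t+1})\ge\xi_t-\min_C\mu_t$. Thus $\mu_t(x_{t+1})\to m:=\min_C\mu_\infty$, and $\liminf\xi_t>m$. Choose a rational $v$ with $m<v<\liminf\xi_t$. For large $t$, fewer than $\kappa_t$ observations are at most $v$. By (12),
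$$\liminf q_t\ge\Phi((v-m)/\sigma)>\tfrac12,$$
which contradicts (R1). ∎

**Part (a).** By Lemma 11, $\Delta_t\to0$. Fix a rational $\varepsilon>0$. Choose $t_1\ge T_0$ such that $2\Delta_t\le\sigma\varepsilon$ and $|N_t(\varepsilon)-M_t(\varepsilon)|\le\varepsilon t$ for all $t\ge t_1$.

Call $t\ge t_1$ *good* if $q_t\ge\frac12-\varepsilon$ and $g_t\le\sigma\varepsilon$. At a good time, (2) gives
$$M_t(0)\ge N_t(\varepsilon)-2\varepsilon t\ge(\tfrac12-3\varepsilon)t,$$
so $G_t\le3\varepsilon t$. At any other time $t\ge t_1$, either $q_t<\frac12-\varepsilon$, or $r_{t+1}\le\sigma\varepsilon$ by (11).

Start from the last good time up to $T$, or from $t_1$ if there is none, and sum the increments in (3):
$$G_T\le3\varepsilon T+t_1+1+\varepsilon T+\#\{t\le T:q_t<\tfrac12-\varepsilon\}.$$
By (R2), the last term is $o(T)$. Since $\varepsilon$ is arbitrary, $G_T=o(T)$, and hence $R_T=o(T)$.

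**Part (b).** Choose a rational $u>0$ with $\Phi(u)<\liminf q_t$. For large $t$ we have $N_t(u)\le t\Phi(u)+o(t)<\kappa_t$, and so $g_t>\sigma u$.

We first show that $\mathbb P(E^\infty)<1$. Let $U$ be the event that every first partial derivative of $f$ exceeds $1$ throughout $C$. By (F4), $\mathbb P(U)>0$. Consider an outcome in $U\cap E^\infty$. By (11), for large $t$,
$$\xi_t-\mu_t(x_{t+1})\ge\sigma u-3\Delta_t,$$
so $z:=z_t(x_{t+1})\to\infty$. Also $\mu_t\to f$ in $C^1$. For all large $t$ and every coordinate $j$, it follows that
$$\partial_jEI_t(x_{t+1})=-\Phi(z)\,\partial_j\mu_t(x_{t+1})+\phi(z)\,\partial_j\sigma_t(x_{t+1})\le-\Phi(z)+L\phi(z)<0.$$
A maximizer over $[0,1]^d$ with this property must be the origin. So $x_t=0$ for all large $t$.

For $h(x)=x^{(1)}e^{-|x|^2/(2l^2)}$, the sum $\sum_th(x_t)^2$ is then finite. By (7), $\sigma_\infty(1,\dots,1)>0$, which contradicts $E^\infty$. Hence $\mathbb P(U\cap E^\infty)=0$, and $\mathbb P(E^\infty)<1$.

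Since $\sigma_\infty$ is continuous, some fixed rational point $x$ has $\mathbb P(\sigma_\infty(x)>0)>0$. By the law of large numbers for the noise,
$$Y:=\liminf_{T\to\infty}\frac1T\sum_{t\le T}y_t=f^*+\liminf_{T\to\infty}\frac{R_T}T.$$
The variable $Y$ is finite and $\mathcal F_\infty$-measurable. By Lemma 6, $\mathbb P(f(x)<Y\mid\mathcal F_\infty)>0$ on $\{\sigma_\infty(x)>0\}$. Therefore $\mathbb P(f^*<Y)>0$, as required.

**Part (c).** If (R2) fails, then $q_t<\frac12$ infinitely often. So (R1) holds, and $\Delta_t\to0$ by Lemma 11. There are also a rational $\varepsilon>0$ and an infinite set $\mathcal T$ of horizons with
$$\#\{t<T:q_t\le\tfrac12-\varepsilon\}\ge2\varepsilon T\qquad(T\in\mathcal T).$$
If $\limsup q_t<\frac12$, we can take $\mathcal T$ to contain all large integers. It therefore suffices to rule out $R_T=o(T)$ along any subsequence of $\mathcal T$.

Suppose there is such a subsequence. At least $\varepsilon T$ times $t\in[\varepsilon T,T)$ have $q_t\le\frac12-\varepsilon$. For large $T$, all of them satisfy
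$$N_t(-\varepsilon)\ge\frac t2-G_T-\frac{\varepsilon t}2-o(T)\ge\Big(\frac12-\varepsilon\Big)t\ge\kappa_t,$$
so $g_t\le-\sigma\varepsilon$. They also satisfy $\Delta_t\le\sigma\varepsilon/2$. Hence, for every $x\in C$,
$$|g_t|/2\le\mu_t(x)-\xi_t\le D+2|g_t|.$$
Apply Lemma 5(c) at a maximizer of $\sigma_t$:
$$s_{t+1}\ge\frac{|g_t|/2}{D+2|g_t|}\max_C\sigma_t\ge\frac{\sigma\varepsilon}{2D+4\sigma\varepsilon}\max_C\sigma_t.$$
So Lemma 3 applies with $\rho=1$. Together with Lemma 7, it gives $R_T\ge cT$ for large $T$ in the subsequence, a contradiction. ∎

### D.2 Proof of Theorem 2

By Lemma 7, there are deterministic $D_0,c_0>0$ such that, with probability at least $1-\delta/2$, we have $D\le D_0$ and $f(x)-f^*\ge c_0|x-x^*|^2$ on $C$. Intersect this event with $E^f$ and $E^N$, taking $\beta_t$ from Lemma 1(c). The intersection has probability at least $1-\delta$, and we work on it.

**Part (a).** Write $a_t=P_t\sqrt t$, so that $P_t\ge A_0\log(et)$. If $G_t\le3a_t$, then (3) gives
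$$\sum_{i\le t}|x_i-x^*|^2\le R_t/c_0\le cP_t\sqrt t.$$
Since $b_t\le c\sqrt{\log(et)}$, Lemma 10 yields
$$1+w_t+b_tS_t/\sigma\le c\sqrt t\,\big(\log(et)+P_t^\theta\big)\le c\,\big(A_0^{-1}+A_0^{\theta-1}\big)\,a_t.$$
Here $c$ depends only on $\delta,k,d,\sigma$. Choose $A_0\ge T_0$ so large that the coefficient of $a_t$ is at most $\eta$. Then (6) holds, and Proposition 1 proves (a). It also shows that $G_t\le3a_t$ for all $t$, so
$$w_t\le\eta a_t,\qquad b_tS_t\le\sigma\eta a_t\qquad\text{for all }t.\tag{14}$$

**Part (b).** Since $f\in C^2(C)$ and $x^*$ is interior, there is $K$ with $f(x)-f^*\le K\|x-x^*\|_\infty^2$ on $C$. Suppose that $R_T=o(a_T)$ along a subsequence, and put $\rho^2=a_T/T$. Then $T\rho^2\to\infty$ and $\rho^2=\mathcal O(T^{\vartheta-1})$.

Let $T$ be large and $T/2\le t<T$. The regularity assumption gives $a_t/t\ge a_T/T$, and hence $a_t\ge a_T/2$. By (2), (3) and (14),
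$$N_t(-u_t)\ge\frac t2-G_T-\frac{a_t}6-\eta a_t\ge\frac t2-a_t>0.$$
Thus $N_t(-u_t)\ge\kappa_t$, which means that
$$g_t\le-\sigma u_t\le-\sigma\rho^2/3.\tag{15}$$

We discard two kinds of times in $[T/2,T)$.

- Times with $4\beta_t^{1/2}s_{t+1}>|g_t|$. By (15), each has $b_Ts_{t+1}>\sigma a_T/(6T)$. By (14), there are at most $6\eta T<T/4$ of them.
- Times with $x_{t+1}\notin Q_\rho$. There are at most $R_T/(c_0\rho^2)=o(T)$ of them.

At least $T/5$ times remain. Fix one, and let $x$ maximize $\sigma_t$ on $Q_\rho$, so that $\sigma_t(x)\ge s_{t+1}$. By $E^f$ and Lemma 5(c),
$$-\frac{|g_t|+K\rho^2}{\sigma_t(x)}-\beta_t^{1/2}\le z_t(x)\le z_t(x_{t+1})\le-\frac{|g_t|}{s_{t+1}}+\beta_t^{1/2}.$$
Using $2\beta_t^{1/2}\le|g_t|/(2s_{t+1})$ and (15), we obtain
$$\frac1{2s_{t+1}}\le\frac{1+3K/\sigma}{\sigma_t(x)}.$$

Lemma 3 therefore applies with $\chi=\min\{1/5,\ (2+6K/\sigma)^{-1}\}$. For large $T$ in the subsequence, it gives
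$$R_T\ge c_0\sum_{t\le T}|x_t-x^*|^2\ge c\,T\rho^2=c\,a_T,$$
a contradiction. ∎

### D.3 Proof of Corollary 1

By Abbasi-Yadkori (2012, Theorem 3.11), $E^f$ has probability at least $1-\delta/2$ when
$$\beta_t^{1/2}=B+\sqrt{2\gamma_t+2\log(2/\delta)}.$$
The proofs of Lemma 1(b), Lemma 2 and Proposition 1 apply to a fixed $f$, and $D\le2B$.

We have $S_t^2\le2t\gamma_t/\log(1+\sigma^{-2})$ (Srinivas et al., 2010). Repeating one point $t$ times shows that $\gamma_t\ge\frac12\log(1+t/\sigma^2)$. Hence
$$1+w_t+b_tS_t/\sigma\le c\,\gamma_t\sqrt t,\qquad c=c(\delta,B,\sigma).$$
For large $A$, both (6) and $a_1\ge T_0$ hold, and Proposition 1 applies with $D_0=2B$. ∎
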